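# On-Demand Sampling with Turnover: Learning from Distributions That Arrive and Depart

Claude

*Autonomous unpublished manuscript*

**Abstract.** With on-demand sampling, a model that is min–max optimal for $n$ distributions costs only about $n/\varepsilon^2$ more samples than a model for one. This suggests a price of about $1/\varepsilon^2$ per participant. We ask whether that price holds when participants join or leave one at a time and an $\varepsilon$-optimal model must be published after every change. We determine the total sample complexity, up to logarithmic factors, for every class of binary classifiers.

Departures are governed by the VC dimension $d$. For $n\ge1/\varepsilon$ they cost $\tilde\Theta(n/\varepsilon^2+d/\varepsilon^3)$. Arrivals cost $\tilde\Theta(n(1+\mathrm{VC}_r)/\varepsilon^2)$, where $r=\lceil\varepsilon n\rceil$ and $\mathrm{VC}_r$ is the largest width of a shattered tree of depth $r$. This rate is at most $\tilde O(n/\varepsilon^2+\mathrm{LD}/\varepsilon^3)$ for Littlestone dimension $\mathrm{LD}$. For halfspaces it is $\tilde\Theta(nd/\varepsilon^2)$, the cost of learning every distribution separately.

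## 1 Introduction

Collaborative, federated and group-robust learning all seek one model with small worst-case risk over a collection of distributions. In applications the collection changes. Hospitals join a consortium, clients leave a federation, and a deployed model must serve whoever is present.

The theory treats the collection as fixed. Building on Blum et al. [5], Haghtalab, Jordan and Zhao [11] showed that $O(\varepsilon^{-2}(\log|\mathcal H|+n\log(n/\delta)))$ samples suffice when they are drawn on demand. They also replaced $\log|\mathcal H|$ by the Littlestone dimension, and suggested that the problem is online in nature. Zhang et al. [17] and Peng [15] later showed that the VC dimension suffices, which appeared to leave online learnability no role.

We ask whether the additive term in these bounds is a true marginal price. *How many samples does it take to keep a model $\varepsilon$-optimal while the distributions arrive or depart one by one?* Earlier results place the answer between $(n+d)/\varepsilon^2$, the cost of one solution, and $nd/\varepsilon^2$, the cost of uniform convergence on every distribution. Table 1 closes this gap for every class.

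| Schedule | Sample complexity | Upper bound | Lower bound |
|---|---|---|---|
| Departures | $n\varepsilon^{-2}(1+d/r)$ | Theorem 4.1 | Theorem 6.1 |
| Arrivals | $n\varepsilon^{-2}(1+\mathrm{VC}_r(\mathcal H))$ | Theorem 5.1 | Theorem 6.1 |
| Both | $n\varepsilon^{-2}d$ | Fact 2.2 | Theorem 6.1 |

*Table 1. Total number of samples, with $r=\lceil\varepsilon n\rceil$. If the optimal risk stays in a known interval of length $\rho\ge32\varepsilon$, the same rates hold with $r=\lceil\varepsilon n/\rho\rceil$. Lower bounds hide universal constants, and upper bounds hide at most $\log^5(nd/\varepsilon\delta)$.*

- *Departures preserve additivity for every VC class.* The learner pays $\tilde O(1/\varepsilon^2)$ per distribution and $\tilde O(d/\varepsilon^2)$ for each step of size $\varepsilon$ through which the optimum can move.
- *Arrivals bring online learnability back.* When the optimum is known to within $O(\varepsilon)$, all $n$ models together cost $\tilde O((n+\mathrm{LD})/\varepsilon^2)$. Up to logarithms, this is what Theorem 7.1 of [11] pays for one model. For halfspaces, every arrival can cost $\Omega(d/\varepsilon^2)$ on average.
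- *Allowing both removes the benefit of on-demand sampling,* for every class.

A learner with access to all $n$ distributions could solve every prefix by simulating departures in reverse order. The gap between the first two rows is therefore caused entirely by the inability to sample from future participants.

The main obstacle for the upper bounds is that an update can harm any participant, and retesting everyone after each update costs $n^2/\varepsilon^2$. We instead keep a holdout sample for each distribution and replace it only when it reports a violation. Most of the work goes into bounding the number of reports.

### 1.1 Related Work

**Multi-distribution learning.** The bounds of [5, 11, 15, 17] concern one output for a fixed collection. So does the recent work of Hanashiro, Shetty and Jaillet [12], who find larger overheads under bounded label noise. To our knowledge, the cost of maintaining a min–max optimal model has not been studied.

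**Changing environments.** Chen, Papadimitriou and Peng [8] study the memory needed to output one classifier after making passes over realizable tasks. Wu, Grama and Szpankowski [16] bound online regret when the data come from a limited number of distributions. Their Littlestone forests are close to our construction for arrivals. Aberlé, Quinn and Saday [1] define an epoch dimension that also moves from the VC dimension toward the Littlestone dimension. We do not claim the idea of such an interpolation, and our trees are finite versions of the VCL trees of Bousquet et al. [7].

**Techniques.** Reusing a holdout until its first positive answer is the sparse-vector idea from adaptive data analysis [10]. Continuing one run per objective value under monotone updates is familiar from dynamic linear programming [4]. Section 4 draws on Clarkson's doubling [9] and on the sample reuse of [17]. Section 5 draws on weighted majority [14], the experts of Ben-David, Pál and Shalev-Shwartz [3], pattern avoidance [6], and compression for partial classes [2].

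## 2 Preliminaries

Let $\mathcal X$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. For distributions $D_1,\dots,D_n$ on $\mathcal X\times\{0,1\}$, write $R_i(f)=\Pr_{D_i}[f(x)\ne y]$. The empirical risk on a sample $S$ is $\hat R_S(f)$. A *model* is a distribution over classifiers, and its risk is their expected risk. We write $C$ for a sufficiently large universal constant.

### 2.1 Learning with Turnover

A *schedule* is a sequence of nonempty sets $A_1,A_2,\ldots\subseteq[n]$. We consider three kinds.

- **Arrivals:** $A_t=[t]$ for $t\le n$.
- **Departures:** $A_1=[n]$, and each step removes one index.
- **Both:** each step adds or removes one index, and removed indices do not return.

The distributions and the schedule are fixed in advance and unknown to the learner. At time $t$ the learner is told $A_t$, samples adaptively from the $D_i$ with $i\in A_t$, and publishes a model $\mu_t$. This model is *$\varepsilon$-optimal* if
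$$\max_{i\in A_t}R_i(\mu_t)\le \mathrm{OPT}_t+\varepsilon,\qquad \mathrm{OPT}_t=\inf_{h\in\mathcal H}\max_{i\in A_t}R_i(h).$$
For the analysis, fix $h_t^*\in\mathcal H$ with $\max_{i\in A_t}R_i(h_t^*)\le\mathrm{OPT}_t+\varepsilon$.

The learner is also given an interval $[\alpha,\alpha']\subseteq[0,1]$ of length at most $\rho$ that contains every $\mathrm{OPT}_t$. Taking $\rho=1$ imposes no assumption. Throughout,
$$\varepsilon\le 1/64,\qquad \delta\le1/8,\qquad 32\varepsilon\le\rho\le1,\qquad r=\lceil\varepsilon n/\rho\rceil .$$

**Sample complexity.** For the three kinds of schedule, let $m_{\rm arr}$, $m_{\rm dep}$ and $m_{\rm both}$ be the smallest total sample budgets with which a learner can, on every instance, make all published models $\varepsilon$-optimal with probability $1-\delta$. A learner that meets a budget only on its success event can be stopped when the budget runs out.

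### 2.2 Shattered Trees

A *tree of width $k$* is a complete $2^k$-ary tree in which each internal node carries a $k$-tuple of points. The edges leaving a node are the labelings of its tuple. A class $V$ *shatters* the tree if every root-to-leaf path agrees with some member of $V$. The points along a path of a shattered tree are necessarily distinct.

Let $\mathrm{LD}_k(V)$ be the supremum of the depths of shattered trees of width $k$, with $\mathrm{LD}_k(\emptyset)=-1$. The Littlestone dimension is $\mathrm{LD}=\mathrm{LD}_1(\mathcal H)$.

**Definition 2.1.** $\mathrm{VC}_r(\mathcal H)$ is the largest $k$ with $\mathrm{LD}_k(\mathcal H)\ge r$, or $0$ if there is none.

**Fact 2.1.** $\lfloor d/r\rfloor\le\mathrm{VC}_r\le\min\{d,\mathrm{LD}/r\}$. In particular, $\mathrm{VC}_1=d$.

*Proof.* Splitting a shattered set into $r$ tuples gives the lower bound. Conversely, the root tuple of a shattered tree is a shattered set, and a tree of width $k$ and depth $r$ unfolds into one of width $1$ and depth $kr$. ∎

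**Examples.** Let $\mathcal H$ act as independent thresholds on $s\ge1$ disjoint copies of $\mathbb Q$ and label $d-s$ further points freely. A node can hold one point from each copy, by running $s$ binary searches in parallel, and it cannot hold two from the same copy. Free points cannot repeat along a path. Hence
$$\mathrm{VC}_r=s+\lfloor(d-s)/r\rfloor .$$
All these classes have VC dimension $d$ and $\mathrm{LD}=\infty$, so those two dimensions do not determine the cost of arrivals.

Homogeneous halfspaces in $\mathbb Q^d$ realize $\lfloor d/2\rfloor$ independent thresholds on the points $ze_{2j-1}+e_{2j}$. They therefore have $\mathrm{VC}_r\ge\lfloor d/2\rfloor$ for every $r$.

### 2.3 Technical Background

**Fact 2.2 (uniform convergence).** There is a universal $C_0$ with the following property. If $(x_1,y_1),\dots,(x_s,y_s)$ are independent, then with probability $1-\beta$ every $h\in\mathcal H$ satisfies
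$$\Big|\sum_{j\le s}\big(\mathbf 1[h(x_j)\ne y_j]-\Pr[h(x_j)\ne y_j]\big)\Big|\le C_0\sqrt{s(d+\ln(1/\beta))}.$$

The standard proof by symmetrization, chaining and McDiarmid's inequality does not require identical distributions. By this fact, $O(\varepsilon^{-2}(d+\ln(n/\delta)))$ samples per distribution suffice for empirical min–max under any schedule. This gives the upper bound on $m_{\rm both}$, and all the upper bounds of Table 1 when $r=1$.

**Fact 2.3 (one-inclusion prediction [13]).** Let $F$ be a set of labelings of a finite set $U$, with VC dimension $v$. There is a rule for predicting the label of a point of $U$ from the labels of all the others that errs on at most $v$ points for each member of $F$.

## 3 Overview of Our Approach

Both algorithms maintain a target risk $\theta$ that moves in one direction in steps of $\varepsilon$. A period with a fixed target is a *level*, and there are $O(\rho/\varepsilon)$ levels.

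To test models, the algorithms use *monitors*. A monitor is an i.i.d. sample from one distribution that the algorithm may access only through yes/no questions. Its first "yes" is an *alarm*. After an alarm, the algorithm may read the sample but asks it no more questions. Monitors survive changes of level, so a distribution that raises no alarm pays for its monitors only once.

**Lemma 3.1.** Suppose an algorithm creates at most $T$ monitors and asks at most $T$ questions. Attach to each question a set of *misleading* samples, determined by the instance and by what the algorithm observed before asking. Suppose a fresh sample for that monitor would always be misleading with probability at most $\beta$. Then, with probability at least $1-T^2\beta$, no monitor is misleading for any question put to it.

*Proof.* Generate each monitor from its own random seed. Fix $j\le T$ and condition on all randomness except the seed of the $j$th monitor. This fixes the law of its sample $S$.

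Consider the run in which this monitor always answers "no". That run does not depend on $S$, so its first $T$ questions to the monitor define fixed sets of probability at most $\beta$. The true run coincides with it up to and including the asking of the question that raises the alarm. Every set attached to this monitor in the true run is therefore one of these sets. A union bound over the sets and over $j$ finishes the proof. ∎

It remains to bound the alarms. For departures, we show that a hypothesis can overfit only a few training sets at once. For arrivals, each alarm reduces the total weight of a family of experts, and we exhibit one expert whose weight stays large.

## 4 Departures

In this section $\lambda=\ln(nd/\varepsilon\delta)$.

**Theorem 4.1.** With probability $1-\delta$, Algorithm 1 publishes a $5\varepsilon$-optimal mixture over $\mathcal H$ at every time and uses $O(\lambda^3\varepsilon^{-2}(n+d\rho/\varepsilon))$ samples. Consequently,
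$$m_{\rm dep}=\tilde O\big(n\varepsilon^{-2}(1+d/r)\big).$$

Set $K=\lceil(4\log_2(d+1)+5)/\varepsilon\rceil$ and $m_0=\lceil C\lambda/\varepsilon^2\rceil$. For $0\le j\le K$, let $S_{i,j}$ be an independent training set of $2^jm_0$ examples from $D_i$. It is drawn when first needed and reused in later levels. Monitors have size $\lceil CK^2\lambda\rceil$.

> **Algorithm 1.** Give each distribution a monitor and set $\theta=\alpha'+2\varepsilon$. Every level begins with an empty list and with *stage* $j_i=0$ for each $i$.
>
> At time $t$, repeat the following *round* while $\theta\ge\alpha$ and some $h\in\mathcal H$ satisfies $\hat R_{S_{i,j_i}}(h)\le\theta$ for all $i\in A_t$.
>
> 1. Append such an $h$ to the list, which becomes $h_1,\dots,h_l$.
> 2. For each $i\in A_t$, ask its monitor $M$ whether $\sum_{s\le l}(\hat R_M(h_s)-\theta-\varepsilon)>4(j_i+1)$. On an alarm, increase $j_i$ by one and replace the monitor.
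> 3. If $l=K$, let $\mu$ be uniform on the list, decrease $\theta$ by $\varepsilon$, and begin a new level.
>
> When the loop stops, publish the latest $\mu$.

Write $g_{i,j}(h)=R_i(h)-\hat R_{S_{i,j}}(h)$. We first bound the total overfitting of any hypothesis.

**Lemma 4.2.** With probability $1-\delta/3$, for all $h\in\mathcal H$ and all $j_1,\dots,j_n\in\{0,\dots,K\}$,
$$\sum_i2^{j_i}\big(g_{i,j_i}(h)-\varepsilon\big)_+\le d/K .$$

*Proof.* Let $U$ be a nonempty collection of training sets, with total size $s\ge|U|m_0$. Apply Fact 2.2 to their union with $\beta_U=\frac\delta3(2n(K+1))^{-|U|}$. These probabilities sum to at most $\delta/3$. Outside the failure events, every $U$ and $h$ satisfy
$$\sum_{(i,j)\in U}2^jm_0\,g_{i,j}(h)\le\frac{\varepsilon s}2+\frac{C_0^2(d+\ln(1/\beta_U))}{2\varepsilon}\le\varepsilon s+\frac{m_0d}{K}.$$
The first inequality uses AM–GM. The second uses $\ln(1/\beta_U)=O(|U|\lambda)$ and $K=O(\lambda/\varepsilon)$. Take $U=\{(i,j_i):g_{i,j_i}(h)>\varepsilon\}$, subtract $\varepsilon s$, and divide by $m_0$. ∎

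*Proof of Theorem 4.1.* There are at most $\rho/\varepsilon+3$ levels, each with at most $nK$ questions. Within a level, let
$$Z_i=\sum_{s\le l}\big(R_i(h_s)-\theta-\varepsilon\big).$$
We work on three events, each of probability at least $1-\delta/3$:

- The conclusion of Lemma 4.2 holds.
- Every sum tested in step 2 is within $1$ of $Z_i$. This follows from Lemma 3.1 and Hoeffding's inequality for variables in $[0,K]$.
- $\hat R_{S_{i,j}}(h_t^*)\le R_i(h_t^*)+\varepsilon$ for all $i,j,t$. This follows from Hoeffding's inequality and a union bound.

*Alarms.* Fix a level. A round that appends $h$ increases $Z_i$ by at most $v_i=(g_{i,j_i}(h)-\varepsilon)_+\le1$, where $j_i$ is the stage at the start of the round.

While $i$ is present, $Z_i\le4j_i+5$ after every round, and $Z_i\le4j+2$ when stage $j$ begins. Both statements hold initially. A round with no alarm leaves $Z_i\le4(j_i+1)+1$. A round that moves $i$ from stage $j$ to stage $j+1$ leaves $Z_i\le(4j+5)+1=4(j+1)+2$.

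The alarm that ends stage $j$ requires $Z_i>4j+3$. Hence the values $v_i$ sum to more than $1$ over the rounds of any completed stage. Weight this inequality by $2^j$, sum over completed stages, and apply Lemma 4.2 to each of the at most $K$ rounds. The final stages of the level satisfy
$$\sum_i(2^{j_i}-1)\le K\cdot\frac dK=d. \tag{1}$$

*Correctness.* By (1), $j_i\le\log_2(d+1)$. When a level is completed, every present $i$ therefore has $Z_i\le\varepsilon K$. So $R_i(\mu)$ exceeds that level's target by at most $2\varepsilon$.

When the loop stops at time $t$, either $\theta<\alpha$ or $h_t^*$ fails the loop condition. In both cases $\theta<\mathrm{OPT}_t+2\varepsilon$. Thus some level has been completed, and the last one had target $\theta+\varepsilon$. Every $i\in A_t$ was present throughout it, so
$$R_i(\mu)\le\theta+3\varepsilon<\mathrm{OPT}_t+5\varepsilon .$$

*Samples.* The sets $S_{i,0}$ and the first monitors cost $O(n\lambda^3/\varepsilon^2)$. By (1), each level adds at most $d$ monitors and $2dm_0$ training examples. This gives the stated count.

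If $r\ge2$, then $\rho/\varepsilon\le2n/r$, and running the algorithm with $\varepsilon/5$ bounds $m_{\rm dep}$. Fact 2.2 covers $r=1$. ∎

## 5 Arrivals

Algorithm 1 relies on a good model staying good as constraints disappear. An arrival can invalidate the model, and we cannot afford $d/\varepsilon^2$ samples for every repair.

**Theorem 5.1.** Let $k\ge1$ and $L=\mathrm{LD}_k(\mathcal H)<\infty$, and put $Q=nk(L+1)/\varepsilon\delta$. With probability $1-\delta$, Algorithm 2 publishes an $11\varepsilon$-optimal model at every time and uses
$$O\Big(\frac{k\ln^5Q}{\varepsilon^2}\Big(n+\frac{\rho(L+1)}{\varepsilon}\Big)\Big)$$
samples. Consequently,
$$m_{\rm arr}=\tilde O\big(n\varepsilon^{-2}(1+\mathrm{VC}_r)\big).$$

### 5.1 Experts

For a labeled $k$-tuple $\sigma$, let $V_\sigma$ be the members of $V\subseteq\mathcal H$ that agree with it. We say that $\sigma$ *cuts* $V$ if $\mathrm{LD}_k(V_\sigma)<\mathrm{LD}_k(V)$. The following lemma combines ideas from [6] and [2]. It says that data containing no cut have a short description.

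**Lemma 5.2.** For each $N\ge2$, there are an integer $c$ with $k\le c=O(k\ln N)$ and classifiers $f_{V,\mathbf z}$ with the following property. The classifiers are indexed by nonempty $V\subseteq\mathcal H$ and sequences $\mathbf z$ of $c$ labeled points. Let $P$ be a nonempty set of at most $N$ points labeled by $h$, and suppose no $k$-tuple from $P$ cuts $V$. Then $f_{V,\mathbf z}=h$ on $P$ for some sequence $\mathbf z$ from $P$.

*Proof.* Every $k$-tuple of points has a labeling that cuts $V$. Otherwise the tuple would be the root of a shattered tree of depth $\mathrm{LD}_k(V)+1$. So, for finite $U$, the set $F_U$ of labelings of $U$ that contain no cut has VC dimension less than $k$.

Given $3k$ labeled points and a test point, let $U$ be the set of all these points and predict by the rule of Fact 2.3 for $F_U$. If the test point is already labeled, copy its label. If the labels have no extension in $F_U$, predict $0$.

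For $U\subseteq P$ we have $h|_U\in F_U$. By exchangeability, this predictor has expected error at most $k/(3k+1)<1/3$ when training and test points are i.i.d. from any distribution on $P$. By the minimax theorem, some distribution over training sequences from $P$ gives error probability at most $1/3$ at every point of $P$.

By Hoeffding's inequality, the majority of $\lceil18\ln(2N)\rceil$ independent such predictors is correct on all of $P$ with positive probability. Let $\mathbf z$ list their training sequences, and let $f_{V,\mathbf z}$ be the majority vote. ∎

Let $T=\lceil Q^{C'}\rceil$ and $\lambda=\ln T$, where the universal constant $C'\geq1$ is chosen last. Each $D_i$ has $T$ potential *blocks*, each consisting of $b$ independent points whose labels are ignored. Together these have $N=nTb$ *addresses*. We take the least positive integer $b$ with $b\ge Ck\ln^2(nTb)/\varepsilon$. Then $b=O(k\lambda^2/\varepsilon)$ and $\ln N=O(\lambda)$. Let $c$ be given by Lemma 5.2.

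An *expert* maintains a class $V$ and a classifier $f$, which are reset to $\mathcal H$ and $0$ when a level begins. It is specified by a list of at most $n+2L+1$ instructions. Each instruction carries a step number in $[T]$ and has one of two forms:

- **Cut:** $k$ addresses with labels, forming a tuple $\sigma$. Replace $V$ by $V_\sigma$.
- **Fit:** $c$ addresses with labels, forming a sequence $\mathbf z$. Replace $f$ by $f_{V,\mathbf z}$.

An instruction is skipped if it refers to an undrawn point or would make $V$ empty.

There are $I\le2T(2N)^c$ possible instructions. Put $\kappa=\log_2(2I)=O(k\lambda^2)$. An expert with $l$ instructions has initial weight $2^{-1-\kappa l}$, so the total initial weight is at most $1$. Define
$$\Gamma(a)=1+kL+\kappa(a+2L+1).$$

### 5.2 The Algorithm

The *scales* are the numbers $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that are at most $1$. Let $p$ be the number of scales. Using several scales lets small monitors handle large violations by a few experts.

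> **Algorithm 2.** Set $\theta=\alpha$ and begin a level. When $D_t$ arrives, draw its first block and create a monitor $M_{t,\Delta}$ of size $\lceil C\lambda/\Delta^2\rceil$ for each scale. Then repeat the following *step* until a model is published.
>
> 1. Let $a$ be the number of arrivals since the level began. If the total weight is below $2^{-\Gamma(a)}$, increase $\theta$ by $\varepsilon$ and begin a new level. This resets the experts and their weights, but keeps all blocks and monitors.
> 2. Each expert $e$ executes its instructions for this step, obtaining $f_e$. Let $\mu$ be the normalized weights.
> 3. Ask the monitors $M=M_{i,\Delta}$ with $i\le t$, in turn, whether the experts with $\hat R_M(f_e)>\theta+2\Delta$ have $\mu$-mass at least $\varepsilon/(p\Delta)$.
> 4. At the first alarm, stop asking, halve the weights of those experts, and replace that monitor. If this is the $k$th alarm of $D_i$ since its last block was drawn, draw its next block. If no monitor raises an alarm, publish $\mu$.

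**Claim 5.1.** In a level with $a$ arrivals, the scales of the alarms satisfy
$$\sum_{\text{alarms}}\frac{\varepsilon}{2p\Delta}\le2\Gamma(a).$$

*Proof.* An alarm multiplies the total weight by at most $1-\varepsilon/(2p\Delta)$. Just before the last alarm, the total weight is at least $2^{-\Gamma(a)}$. The sum is therefore at most $\Gamma(a)\ln2+1/2$. ∎

No alarm occurs once $\theta\ge1$, so there are always at most $1/\varepsilon+2$ levels. By Claim 5.1, the numbers of steps, blocks, monitors and questions are $O(Q^4\lambda^2)$. We choose $C'$ so that they are all less than $T$.

### 5.3 An Expert That Keeps Its Weight

Fix $h\in\mathcal H$. Call $f$ *far on $D_i$* if $\Pr_{D_i}[f(x)\ne h(x)]>\varepsilon$.

For the analysis, we define a *teacher* who knows $h$ and the distributions, and who writes instructions as a level unfolds. The teacher *refits* in a step if any of the following holds:

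1. The step is the first of the level.
2. A distribution has arrived since the previous step.
3. The previous step drew a new block of a distribution on which the teacher's current $f$ is far.

To refit, the teacher labels all drawn block points by $h$ and issues cuts for as long as some $k$-tuple of them cuts $V$. It then uses Lemma 5.2 to issue a fit that agrees with $h$ on all these points. Ties are broken by a fixed rule. Since $h$ stays in $V$, the teacher issues at most $L$ cuts per level.

Call a block of $D_i$ *unlucky* in a level if some classifier fitted by the teacher in that level agrees with $h$ on the block but is far on $D_i$. One block is too small to support a union bound over all sequences of cuts. We therefore take the union bound over $L+1$ blocks together.

**Lemma 5.3.** With probability $1-\delta/2n$, every level has at most $L$ unlucky blocks.

*Proof.* Imagine all blocks drawn in advance. If a level has $L+1$ unlucky blocks, there is a witness consisting of:

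- the addresses of at most $L$ cuts;
- $L+1$ distinct blocks;
- for each block, the number of cuts preceding the offending fit, and the $c$ addresses of that fit.

Since $L+1\le N$, there are at most $N^{(k+c+3)(L+1)}$ witnesses.

Fix a witness and condition on the at most $(k+c)(L+1)$ points named in its cuts and fits. Their labels are given by $h$, so all $L+1$ classifiers are now determined. Suppose each is far on the distribution of its block. At least $(b-k-c)(L+1)$ points of the blocks remain unconditioned, and each independently exposes a disagreement with probability greater than $\varepsilon$.

The probability that some witness is valid is thus at most
$$\exp\Big(-(L+1)\big[\varepsilon(b-k-c)-(k+c+3)\ln N\big]\Big).$$
This is at most $\delta/2n$ because $c=O(k\ln N)$, $\varepsilon b\ge Ck\ln^2N$ and $N\ge2n/\delta$. ∎

**Lemma 5.4.** On the event of Lemma 5.3, the teacher issues at most $a+2L+1$ instructions in a level with $a$ arrivals. At most $kL$ alarms of the level come from a distribution on which its current classifier is far.

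*Proof.* The following invariant holds whenever monitors are questioned: if $D_i$ is present and $f$ is far on it, then $f$ agrees with $h$ on the newest block of $D_i$. That block is then unlucky.

The invariant holds after a refit. In a step without a refit, $f$ and the set of present distributions are unchanged. Moreover, any new block belongs to a distribution on which $f$ is not far. So the invariant persists.

Each refit of the third kind follows the replacement of a different unlucky block, so there are at most $L$ of them. In total there are at most $1+a+L$ fits and $L$ cuts. Finally, a block is the newest one during at most $k$ alarms of its distribution, which gives the second statement. ∎

### 5.4 Proof of Theorem 5.1

Consider the teachers of $h_1^*,\dots,h_n^*$. With probability $1-\delta/2$, Lemma 5.4 applies to all of them.

For a question to $M_{i,\Delta}$, say that a sample $S$ *misjudges* $f$ if $|\hat R_S(f)-R_i(f)|>\Delta$. Call $S$ misleading if it misjudges experts of $\mu$-mass greater than $\varepsilon/p$, or if it misjudges the current classifier of one of the $n$ teachers.

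This set is determined by the instance and the observed history. By the inequalities of Hoeffding and Markov, its probability is at most
$$2(p/\varepsilon+n)e^{-2C\lambda}\le\delta/2T^2 .$$
By Lemma 3.1, with probability $1-\delta/2$ no monitor is ever misleading. We assume both events.

*The target never overshoots.* Suppose a level with target $\theta\ge\mathrm{OPT}_t+\varepsilon$ is abandoned at time $t$. Then $R_i(h_t^*)\le\theta$ for all $i\le t$. The instructions written in this level by the teacher of $h_t^*$ form an expert $e$, whose classifier equals the teacher's in every step.

If $M_{i,\Delta}$ halves the weight of $e$, then
$$R_i(f_e)>\theta+\Delta\ge R_i(h_t^*)+\varepsilon ,$$
so $f_e$ is far on $D_i$. By Lemma 5.4, $e$ has at most $a+2L+1$ instructions and is halved at most $kL$ times. Its weight is at least $2^{-\Gamma(a)}$, which contradicts the abandonment.

Since $\mathrm{OPT}_t$ is nondecreasing and $\alpha\le\mathrm{OPT}_1$, we always have $\theta\le\mathrm{OPT}_t+2\varepsilon$. In particular, there are $O(\rho/\varepsilon)$ levels.

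*Published models are accurate.* If no monitor raises an alarm, then for every $i\le t$ and every scale,
$$\mu\{e:R_i(f_e)>\theta+3\Delta\}\le\frac{\varepsilon}{p\Delta}+\frac\varepsilon p\le\frac{2\varepsilon}{p\Delta}.$$
The intervals $[3\Delta,6\Delta]$ cover $[3\varepsilon,1]$. Integrating the tail gives
$$R_i(\mu)\le\theta+3\varepsilon+\sum_\Delta3\Delta\cdot\frac{2\varepsilon}{p\Delta}=\theta+9\varepsilon\le\mathrm{OPT}_t+11\varepsilon .$$

*Samples.* An arrival costs $b+O(\lambda/\varepsilon^2)$ samples. Charge each later block to the $k$ alarms that caused it. An alarm at scale $\Delta$ then costs
$$O\Big(\frac{\lambda}{\Delta^2}+\frac bk\Big)=O\Big(\frac{\lambda^2}{\varepsilon\Delta}\Big)=O\Big(\frac{\lambda^3}{\varepsilon^2}\Big)\cdot\frac{\varepsilon}{2p\Delta}.$$
By Claim 5.1, the alarms of a level with $a$ arrivals cost $O(k\lambda^5(a+L+1)/\varepsilon^2)$. Summing over levels gives the stated count.

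Finally, suppose $r\ge2$ and take $k=\mathrm{VC}_r+1$. Then $L+1\le r\le2\varepsilon n/\rho$, so running the algorithm with $\varepsilon/11$ bounds $m_{\rm arr}$. Fact 2.2 covers $r=1$. ∎

## 6 Sample Complexity Lower Bounds

The following bounds hold for every class, and for learners that publish arbitrary randomized classifiers.

**Theorem 6.1.** With universal implied constants,
$$m_{\rm dep}=\Omega\Big(\frac{n(1+d/r)}{\varepsilon^2}\Big),\qquad m_{\rm arr}=\Omega\Big(\frac{n(1+\mathrm{VC}_r)}{\varepsilon^2}\Big),\qquad m_{\rm both}=\Omega\Big(\frac{nd}{\varepsilon^2}\Big).$$

Put $\gamma=8\varepsilon\le1/8$. We use the Bernoulli divergence bound $\mathrm{kl}(v,w)\le6(v-w)^2$ for $v,w\in[1/4,3/4]$. The first lemma is the coin argument of [11], which we include for completeness.

**Lemma 6.2.** All three complexities are $\Omega(n/\varepsilon^2)$.

*Proof.* Take a point $x$ on which $\mathcal H$ is not constant, and a time at which all $n$ distributions are present. In the null instance, every $D_i$ is supported on $x$ and gives label $1$ with probability $1/2+\gamma$. In alternative $i$, this probability is changed to $1/2-2\gamma$ for $D_i$ alone. All risks lie in an interval of length $4\gamma\le\rho$.

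Let $E$ be the event that the model predicts $1$ at $x$ with probability at least $15/16$. Under the null, $\varepsilon$-optimality implies $E$. Under alternative $i$, the optimum is at most $1/2+\gamma$, whereas $E$ gives risk at least $1/2+7\gamma/4$ on $D_i$. So $E$ implies failure.

The two transcript laws therefore have total variation distance at least $3/4$. By Pinsker's inequality and the chain rule, the expected number of samples from $D_i$ under the null is $\Omega(1/\gamma^2)$. Sum over $i$. ∎

For the remaining terms, fix an anchor point $x_0$ and let $\Lambda=\lfloor\rho/4\gamma\rfloor+1\ge\rho/32\varepsilon$.

A *task* is a distribution specified by distinct points $x_1,\dots,x_q$ other than $x_0$, a string $\sigma\in\{0,1\}^q$, and a height $\ell\in\{0,\dots,\Lambda-1\}$. With probability $1/2$ it returns $x_0$, labeled $1$ with probability $2\gamma\ell\le1/2$. Otherwise it returns a uniform $x_j$, labeled $\sigma_j$ with probability $1/2+\gamma$.

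Put $b_\ell=1/4-\gamma/2+\gamma\ell$. A model that mispredicts an expected fraction $\eta$ of the bits of $\sigma$ has
$$\text{risk}\ \ge\ b_\ell+\gamma\eta, \tag{2}$$
with equality if it predicts $0$ at $x_0$. In particular, every classifier that predicts $0$ at $x_0$ has risk at most $b_{\ell+1}$. A higher task thus makes all lower tasks irrelevant, which lets us reuse the same points at each height.

**Lemma 6.3.** Suppose a random instance contains $u$ tasks with independent uniform strings $\sigma^1,\dots,\sigma^u\in\{0,1\}^q$. Suppose that for each $s$ there is a fixed time $t_s$ such that:

1. Task $s$ is present at time $t_s$, and $\mathrm{OPT}_{t_s}=b_\ell$ for its height $\ell$.
2. Through time $t_s$, the string $\sigma^s$ affects the accessible distributions only through the labels of task $s$.

Then the learner needs a budget of at least $uq/48\gamma^2$.

*Proof.* We use Assouad's method. By (2), an $\varepsilon$-optimal model at time $t_s$ has $\eta\le1/8$. Allowing for the failure probability, the expected fraction of mispredicted bits is at most $1/4$.

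Let $N_{s,j}$ count the samples from task $s$, through time $t_s$, that return its $j$th point. Fix every bit except $\sigma^s_j$, and compare the two laws of the transcript through time $t_s$. In either direction, their divergence is at most $24\gamma^2$ times the corresponding expectation of $N_{s,j}$. By the inequalities of Pinsker and Jensen, the bit is mispredicted with probability at least
$$\tfrac12\Big(1-\sqrt{12\gamma^2\,\mathbb E N_{s,j}}\Big).$$
For a budget $m$, we have $\sum_{s,j}N_{s,j}\le m$. Averaging over the bits gives $\frac14\ge\frac12\big(1-\sqrt{12\gamma^2m/uq}\big)$, as required. ∎

*Proof of Theorem 6.1.* By Lemma 6.2, we may assume $d\ge2$, and for arrivals we may assume $\mathrm{VC}_r\ge2$. When there are fewer than $n$ tasks, we pad with point masses at $(x_0,0)$, which depart first or arrive last. In each construction, all optima lie in $[b_0,b_\Lambda]$, an interval of length at most $\rho$.

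*Departures.* Let $x_0,\dots,x_{d-1}$ be shattered and put $q=d-1$. Use $u=\min\{n,\Lambda\}\ge n/32r$ tasks of distinct heights, departing from highest to lowest. When a task of height $\ell$ is the highest one present, a hypothesis with labels $(0,\sigma)$ attains $b_\ell$ on it and at most $b_\ell$ on all the others. Lemma 6.3 gives $\Omega(nd/r\varepsilon^2)$.

*Both.* Use $n$ tasks of height $0$ on the same points, with the schedule $\{1\},\{1,2\},\{2\},\{2,3\},\dots,\{n\}$. Each task is alone at some time, so Lemma 6.3 applies with $u=n$ and $q=d-1$.

*Arrivals.* Take a shattered tree of width $k=\mathrm{VC}_r$ and depth $r$. Let $x_0$ be the first point of its root, and put $q=k-1$.

For each height $\ell=0,1,\dots$ in turn, walk from the root to a leaf. At each node, draw a fresh string $\sigma$. Let the task of height $\ell$ with this string on the node's last $q$ points arrive, and then follow the edge $(0,\sigma)$. Stop after $u=\min\{n,r\Lambda\}\ge n/32$ tasks.

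When a task arrives, some hypothesis agrees with the current path, including its new edge. This hypothesis predicts $0$ at $x_0$. It attains $b_\ell$ on all present tasks of height $\ell$ and at most $b_\ell$ on lower ones, which is condition 1 of Lemma 6.3. The tasks whose points depend on the new string have not yet arrived, which is condition 2. The lemma gives $\Omega(n\,\mathrm{VC}_r/\varepsilon^2)$. ∎

## 7 Conclusions

The additive price of a participant survives departures for every VC class. Under arrivals, the amortized price is $\tilde\Theta((1+\mathrm{VC}_r)/\varepsilon^2)$, so it depends on how many labels the class can leave undetermined for $r$ successive rounds. Online complexity is unnecessary for a fixed collection of distributions, but it determines the sample complexity once the collection grows.

Our results concern samples and leave logarithmic gaps. Algorithm 2 uses exponentially many experts and mixes classifiers that may lie outside $\mathcal H$. Both upper bounds assume that the instance does not react to the published models. We do not know whether the same rates hold for adaptive instances, or what the sharp rates are for convex group DRO.
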